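# Statistical and Computational Trade-offs in Low-Rank Variational Inference: A Sharp Rank Threshold for Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian variational inference with a precision matrix that is isotropic plus low rank. For Gaussian posteriors, Bhatia, Kuang, Ma and Wang (2022) bounded the KL error of a rank-$p$ fit after $\Pi$ gradient evaluations by an approximation term plus an optimization term of order $(pd/\Pi)^{1/3}$. We prove a trade-off for every smooth, strongly log-concave posterior. Its approximation term is exactly the error of the globally best rank-$p$ fit. Its optimization term is of order $p/\Pi$ up to logarithms, with a Frobenius bound on the Hessian in place of the dimension $d$. The fitted model has rank $(2+\eta)p$ plus a logarithmic term, whatever the condition number $\kappa$.

The constant $2$ is sharp. At rank $(2-\eta)p$, every algorithm whose budget is subexponential in $p$ can be forced to lose a factor of order $\kappa$, and we attain this factor at rank $p$. For Gaussian posteriors we obtain the rate $p/\Pi$ with no increase in rank.

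## 1 Introduction

A user of variational inference must pick an approximating family, or inferential model, before any computation starts. Low-rank Gaussian families reduce this choice to a single integer. A higher rank describes more of the posterior dependence, and it also leaves more parameters to be learned from a fixed number of gradient evaluations.

Bhatia et al. (2022) quantified this trade-off. Their main theorem concerns Gaussian posteriors, for which the best low-rank fit solves an eigenvalue problem. For other posteriors no such description is available, and the rank constraint makes the problem nonconvex even under strong log-concavity. Can a moderate budget still match the best rank-$p$ approximation? If so, how large must the fitted model be? We answer both questions.

### 1.1 Main ideas

Let the posterior be $\pi(\theta)\propto e^{-\psi(\theta)}$ on $\mathbb R^d$, where $\psi$ is $\alpha$-strongly convex and $L$-smooth. Put $\kappa=L/\alpha$. Rescaling $\theta$ changes no KL divergence, so we take $\alpha=1$ and write
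$$\psi(\theta)=\tfrac12|\theta|^2+V(\theta),\qquad \gamma=\mathcal N(0,I).$$
For $1\le p\le d$, the rank-$p$ inferential model and its approximation error are
$$\mathcal Q_p=\{\mathcal N(m,(I+M)^{-1}):M\succeq0,\ \operatorname{rank}M\le p\},\qquad \mathrm{OPT}_p=\min_{q\in\mathcal Q_p}\mathrm{KL}(q\|\pi).$$

Suppose $V(\theta)=\frac12\theta^\top H\theta$, where $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. Theorem 1 of Bhatia et al. gives, with probability $1-\delta$, a fit $\hat q\in\mathcal Q_p$ with
$$\mathrm{KL}(\hat q\|\pi)\lesssim\sum_{k>p}\lambda_k^2+\Big(\frac{pd}{\Pi}\Big)^{1/3}\frac{\kappa^{5/3}}{\delta^{1/6}}\sum_{k\le p}\lambda_k. \tag{1}$$
We drop the assumption that $V$ is quadratic. Let $\sigma$ be a bound on $\|\nabla^2V\|_F$.

**Informal version of Theorem 1.** With $\Pi$ gradient evaluations, one can find a fit $\hat q$ of rank $(2+\eta)p+O(\eta^{-2}\log\Pi)$ such that
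$$\mathbb E\,\mathrm{KL}(\hat q\|\pi)\le\underbrace{\mathrm{OPT}_p}_{\text{Approximation}}+\underbrace{\widetilde O\Big(\frac{\kappa^2\sigma^2}{\eta^2}\cdot\frac p\Pi\Big)}_{\text{Optimization}}.$$

**Informal version of Theorem 2.** With a fit in $\mathcal Q_p$ itself, the same bound holds up to a factor $O(\kappa)$. For Gaussian posteriors this factor is absent, and the second term of (1) improves to $\widetilde O(\kappa p/\Pi)\sum_{k\le p}\lambda_k$.

**Informal version of Theorem 3.** For large $\kappa$ and $p$, an algorithm restricted to rank $(2-\eta)p$ needs $e^{\Omega(\eta^2p)}$ evaluations to guarantee an error below $c\eta^4\kappa\cdot\mathrm{OPT}_p$.

The attainable approximation factor therefore falls from order $\kappa$ to $1$ as the fitted rank crosses $2p$.

The upper bound solves a convex relaxation and rounds its solution. The relaxation may shrink the variance slightly in many directions, so its solution need not have low rank. We replace these directions by a random low-rank precision matrix. Its law is chosen so that the *average* of the resulting Gaussians is a one-parameter Gaussian mixture concentrated near the relaxed solution. Convexity of $V$ then controls the expected potential with no loss in $\kappa$. The price is extra relative entropy, and doubling the rank pays for it.

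**Related work.** Convergence guarantees for Gaussian variational inference are known for full covariances (Lambert et al., 2022; Diao et al., 2023; Domke et al., 2023; Park et al., 2026), fixed sparsity patterns (Ko et al., 2024), and mean-field families (Kim et al., 2025). These families have convex parametrizations, whereas the rank constraint is nonconvex. We use the convexity and smoothness of the expected potential observed by Challis and Barber (2013) and Domke (2020).

For non-Gaussian posteriors, Theorem 3 of Bhatia et al. assumes that the expected Hessian is a contraction. It bounds the divergence from the best unrestricted Gaussian through a Hessian envelope. Zahm et al. (2022) select a subspace by minimizing an upper bound on the KL error. Neither result competes with $\mathrm{OPT}_p$.

For Gaussian posteriors, optimal low-rank updates were characterized by Spantini et al. (2015), and a gradient evaluation is a matrix–vector product. Krylov methods give relative error $\varepsilon$ in Frobenius norm with $\widetilde O(p\varepsilon^{-1/3})$ products (Bakshi et al., 2022), with a matching lower bound (Zhang et al., 2026). We do not claim to improve on those methods for quadratic $V$. Theorem 3 shows that relative-error guarantees of this kind cannot extend to log-concave posteriors at the same rank.

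The closest results on global optimality concern general rank-constrained convex minimization with exact gradients. Axiotis and Sviridenko (2022) match the best rank-$p$ value using rank $O(p(\kappa+\log(1/\varepsilon)))$, improving earlier factors of $\kappa^2$. For variational inference we replace this factor by the optimal constant $2$, using only pointwise gradients.

Several of our tools come from earlier work. The relaxation is a spectral perspective relaxation (Bertsimas et al., 2022, 2023), related to the $k$-support norm (Argyriou et al., 2012). Jourdain and Pagès (2024) study convex comparison of Gaussian mixtures. Our Hessian estimator uses a potential argument from adaptive sampling (Deshpande et al., 2006; Chen et al., 2022). Park et al. (2026) prove a $\kappa^{1-o(1)}$ lower bound for full-rank inference, using the squared distance to a ball with a hidden cap removed. Our lower bound uses the same type of potential and coupling, but enlarges the ball along a hidden subspace.

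**This paper.** Section 2 describes the algorithm, and Section 3 analyzes its components. Section 4 gives the trade-offs and their consequences for model selection. Section 5 gives the lower bound. The proofs are completed in the Supplementary Materials.

## 2 Stochastic Optimization by Relaxation and Rounding

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms of a matrix, and $\operatorname{sym}X=(X+X^\top)/2$. The letters $c,C$ denote positive universal constants, and $z\sim\gamma$.

**Assumption.** The function $V$ is convex with Lipschitz gradient. For known $\kappa\ge1$, $\sigma>0$ and $\mu\ge1$,
$$\|\nabla^2V\|\le\kappa-1\quad\text{and}\quad\|\nabla^2V\|_F\le\sigma\quad\text{almost everywhere},\qquad |\mathbb E_\gamma\nabla V|\le\mu\sigma. \tag{A}$$

This adds no restriction to the setting of Section 1.1, since $\sigma=\kappa\sqrt d$ is always valid. If $\nabla^2V\preceq\Psi$, one can take $\sigma=\|\Psi\|_F$. The parameter $\mu$ appears only in logarithms. One can take $\mu=1$ for even $V$, and $\mu=\sqrt d$ if the mode is at the origin.

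Our cost measure is the number of gradient evaluations. The other operations are eigendecompositions, explicit convex programs, and sampling from Gaussian or one-dimensional log-concave laws. We treat these as exact.

### 2.1 A convex relaxation

For $x=(m,B)$ with symmetric $B\prec I$, put
$$S=I-B,\qquad q_x=\mathcal N(m,S^2),\qquad \|x\|^2=|m|^2+\|B\|_F^2.$$
Then $q_x\in\mathcal Q_p$ exactly when $B\succeq0$ and $\operatorname{rank}B\le p$. Define
$$\ell(b)=-\log(1-b)-b,\qquad \phi(b)=\ell(b)+\tfrac12b^2=\tfrac12\ell(2b-b^2).$$
Both power series have nonnegative coefficients and start at degree two. Hence, for $y\in[0,1)$ and $w\in[0,1]$,
$$\ell(wy)\le w^2\ell(y),\qquad\phi(wy)\le w^2\phi(y),\qquad\ell(y)\ge y^2/2,\qquad\phi(y)\ge y^2. \tag{2}$$
The Gaussian KL formula gives
$$\mathrm{KL}(q_x\|\pi)=G(x)+\tfrac12|m|^2+\operatorname{tr}\phi(B),\qquad G(x)=\mathbb EV(m+Sz)+\log\mathbb E_\gamma e^{-V}. \tag{3}$$

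**Lemma 1.** *Let $H_x=\mathbb E_{q_x}\nabla^2V$ and $\bar b=1-\kappa^{-1/2}$.*

*(a) The function $G$ is convex and $(\kappa-1)$-smooth, and $\nabla G(x)=(\mathbb E_{q_x}\nabla V,\,-\operatorname{sym}(H_xS))$.*

*(b) The value $\mathrm{OPT}_p$ is attained at some $x^*=(m^*,B^*)$ with $0\preceq B^*\preceq\bar bI$.*

*(c) The minimizer $x^\dagger$ for $p=d$ is optimal among all Gaussians, and hence is a critical point of (3).*

For $B\succeq0$ with eigenvalues $b_i$, define
$$\Phi(B)=\min\Big\{\sum_iw_i\phi(b_i/w_i):\ 0\le w_i\le1,\ \sum_iw_i\le p,\ b_i\le\bar b\,w_i\Big\}. \tag{4}$$
Terms with $w_i=0$ are zero. We set $\Phi=+\infty$ if the constraints are infeasible or $B\not\succeq0$.

The perspective of a convex function is jointly convex, so (4) is a closed convex symmetric function of the eigenvalues. Such a function is convex in $B$ (Davis, 1957). By (2), $\Phi(B)\ge\operatorname{tr}\phi(B)$. Equality holds when $0\preceq B\preceq\bar bI$ and $\operatorname{rank}B\le p$.

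For $s\in(0,\frac12]$, the relaxed objective is
$$F_s=G+\mathcal R_s,\qquad\mathcal R_s(x)=\tfrac12|m|^2+(1-s)\Phi(B)+s\operatorname{tr}\phi(B).$$
Since $\phi''\ge2$ on $[0,1)$, the function $\mathcal R_s$ is $2s$-strongly convex. Moreover,
$$F_s(x)\ge\mathrm{KL}(q_x\|\pi),\qquad F_s(x^*)=\mathrm{OPT}_p.$$

Given optimal weights in (4), we call $\{i:w_i>\frac12\}$ the *head* of $B$ and $\{i:b_i>0,\ w_i\le\frac12\}$ its *tail*.

### 2.2 The algorithm

Fix $\eta\in(0,1]$ and put $\tau=\eta/100$.

**Estimating the gradient.** Given $x$ with $0\preceq B\prec I$ and $n\ge3$, draw independent $z_1,\dots,z_{2n}\sim\gamma$. Set
$$g_i=\tfrac12\big(\nabla V(m+Sz_i)-\nabla V(m-Sz_i)\big),\qquad\tilde g_i=g_i\mathbf 1\{|g_i|\le R\},\qquad R=\sigma(1+4\sqrt{\log n}).$$
Let $k=\lceil\log n\rceil$, and let $l_*$ be the largest integer with $k2^{l_*}\le n$. For $0\le l\le l_*$, let $P_l$ be the projector onto the span of $\tilde g_1,\dots,\tilde g_{k2^l}$, and put $P_{-1}=0$. Define
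$$\mathcal T(X)=\operatorname{sym}\sum_{l=0}^{l_*}(P_l-P_{l-1})X(P_l+P_{l-1}),\qquad\hat H=\mathcal T\Big(\frac1n\sum_{i=n+1}^{2n}\tilde g_i(S^{-1}z_i)^\top\Big). \tag{5}$$
Let $\hat v$ be the average of the vectors $\nabla V(m+Sz_i)$. Computing $(\hat v,\hat H)$ takes $4n$ gradient evaluations.

**Rounding.** Let $x=(m,B)$ satisfy $\Phi(B)<\infty$. If the tail is empty, return $q_x$. Otherwise let $E$ be the span of the tail eigenvectors. With $i$ ranging over the tail and $C_0$ a large universal constant, set
$$W=\sum_iw_i,\qquad c_i=2b_i-b_i^2,\qquad D=\sum_ic_i,\qquad r=\lceil(2+\eta)W\rceil+\lceil C_0\tau^{-2}\log\Pi\rceil,$$
$$\xi_0=(1-\tau)r-D,\qquad k_i=\frac{c_i}{(1-c_i)\xi_0},\qquad K=\operatorname{diag}(k_i).$$
Working in $E$, make three draws.

1. Draw $\xi>0$ with density proportional to $\xi^{r/2-1}e^{-\xi/2}\det(I+\xi K)^{-1/2}$. The law of $\log\xi$ is log-concave.
2. Draw $u\sim\mathcal N(0,(I+\xi K)^{-1})$.
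3. Draw a matrix $Y$ with $r$ independent columns from $\mathcal N(0,(K^{-1}+uu^\top)^{-1})$.

Return the Gaussian with mean $m$ whose covariance is $(I+YY^\top)^{-1}$ on $E$ and $S^2$ on $E^\perp$. Rounding uses no gradient evaluations.

> **Algorithm 1: Low-rank variational inference by relaxation and rounding**
>
> Set $T=1+\lceil(4\kappa/\tau)\log(\mu\Pi)\rceil$, $n=\lfloor\Pi/(4T)\rfloor$ and $x_0=(0,0)$.
>
> For $t=0,\dots,T-1$, compute $(\hat v_t,\hat H_t)$ at $x_t$ from fresh samples, and set
> $$x_{t+1}=\arg\min_x\ \big\langle(\hat v_t,-\operatorname{sym}(\hat H_tS_t)),\,x\big\rangle+\tfrac\kappa2\|x-x_t\|^2+\mathcal R_\tau(x).$$
> Let $\bar x$ be the average of the $x_{t+1}$ with weights proportional to $(1+\tau/\kappa)^t$.
>
> Return the rounding $\hat q$ of $\bar x$.

After one eigendecomposition, each update of $B$ is a convex program in the scalars $(b_i,w_i)$.

## 3 Convergence Analysis for Log-Concave Posteriors

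We first bound the error of the gradient estimate.

**Proposition 1 (Estimation of the expected Hessian).** *Under (A),*
$$\mathbb E\|\hat H-H_x\|^2\le\frac{C\|S^{-1}\|^2\sigma^2\log^5n}{n},\qquad\mathbb E|\hat v-\mathbb E_{q_x}\nabla V|^2\le\frac{\sigma^2}n.$$

The proof is in Appendix B. Outside the span of $j$ sampled gradients, the gradient has variance $\widetilde O(\sigma^2/j)$ in every direction. Estimator (5) uses the symmetry of $H_x$ to pair these directions with only $O(j)$ coordinates of $z$, so the two factors of $j$ cancel.

For Algorithm 1 we assume throughout that
$$\Pi\ge3,\qquad\Pi\ge C\kappa\eta^{-1}\log(\mu\Pi), \tag{6}$$
with $C$ large enough that $n\ge3$ and $\Pi\ge1/\tau$. We abbreviate
$$\mathcal E=\frac{\kappa^2\sigma^2\,p\,\log^6(\mu\Pi)}{\Pi}.$$

**Proposition 2 (Convergence on the relaxation).** *Under (A) and (6),*
$$\mathbb EF_{3\tau}(\bar x)\le\mathrm{OPT}_p+C\eta^{-2}\mathcal E.$$

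The proof is in Appendix C. The gradient error is small in operator norm, so we must control the iterates in nuclear norm. The gap between $F_\tau$ and $F_{3\tau}$ provides this control.

**Proposition 3 (Rounding at twice the rank).** *Assume (A) and $\Pi\ge1/\tau$. For every $x$ with $\Phi(B)<\infty$, the rounding $\hat q$ of $x$ has rank at most $(2+\eta)p+C\eta^{-2}\log\Pi$, and*
$$\mathbb E\,\mathrm{KL}(\hat q\|\pi)\le F_{3\tau}(x)+\sigma^2/\Pi.$$

The proof is in Appendix D. Neither the rank nor the rounding error involves $\kappa$.

## 4 Statistical and Computational Trade-offs

### 4.1 Competing with the best rank-$p$ model

**Theorem 1.** *Assume (A), and let $1\le p\le d$ and $\eta\in(0,1]$. Given a budget $\Pi$ satisfying (6), Algorithm 1 makes at most $\Pi$ gradient evaluations. Its output $\hat q$ always has rank at most*
$$(2+\eta)p+C\eta^{-2}\log\Pi,$$
*and it satisfies*
$$\mathbb E\,\mathrm{KL}(\hat q\|\pi)\le\underbrace{\min_{q\in\mathcal Q_p}\mathrm{KL}(q\|\pi)}_{E_1:\ \text{Approximation}}+\underbrace{\frac{C\kappa^2\sigma^2}{\eta^2}\cdot\frac{p\log^6(\mu\Pi)}\Pi}_{E_2:\ \text{Optimization}}.$$

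*Proof.* The algorithm makes $4nT\le\Pi$ evaluations. Apply Proposition 3 conditionally on $\bar x$, and then Proposition 2. The term $\sigma^2/\Pi$ is at most $\mathcal E$. ∎

The error is measured against the true posterior, and $E_1$ is the global minimum of the nonconvex problem. We need neither a contraction assumption nor an initialization that overlaps the optimal subspace.

### 4.2 Fitting at rank $p$

**Theorem 2.** *(a) Assume (A) and (6) with $\eta=1$. In Algorithm 1, replace the rounding by truncation of $\bar B$ to its $p$ largest eigenvalues. The output $\hat q\in\mathcal Q_p$ satisfies*
$$\mathbb E\,\mathrm{KL}(\hat q\|\pi)\le\mathrm{OPT}_d+18\kappa(\mathrm{OPT}_p-\mathrm{OPT}_d)+C\kappa\mathcal E.$$

*(b) Let $\pi=\mathcal N(0,(I+H)^{-1})$ with $H\succeq0$, let $\delta\in(0,1)$, and let $\Pi\ge C\log(2/\delta)$. With $\Pi$ evaluations, and without knowing $\kappa$ or $\sigma$, one can find $\hat q\in\mathcal Q_p$ such that, with probability at least $1-\delta$,*
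$$\sqrt{\mathrm{KL}(\hat q\|\pi)}\le\sqrt{\mathrm{OPT}_p}+C\|H\|_F\sqrt{\frac{p\log^5\Pi\,\log(2/\delta)}{\Pi}}.$$
*Here $\mathrm{OPT}_p=\frac12\sum_{k>p}(\lambda_k-\log(1+\lambda_k))$.*

The proof is in Appendix E. Part (b) compares directly with (1). We have
$$\mathrm{OPT}_p\le\tfrac14\sum_{k>p}\lambda_k^2,\qquad\|H\|_F^2\le\sum_{k>p}\lambda_k^2+\kappa\sum_{k\le p}\lambda_k.$$
Thus, once $\Pi\ge Cp\log^5\Pi\,\log(2/\delta)$,
$$\mathrm{KL}(\hat q\|\pi)\le\sum_{k>p}\lambda_k^2+\frac{C\kappa p\log^5\Pi\,\log(2/\delta)}{\Pi}\sum_{k\le p}\lambda_k.$$
The exponent of the budget rises from $1/3$ to $1$, the dimension disappears, and the dependence on $\delta$ becomes logarithmic.

**Implications for inferential model selection.** Suppose $\nabla^2V\preceq\Psi$, where the $k$th eigenvalue of $\Psi$ is $O(k^{-\beta})$ for a fixed $\beta>1/2$. Then $\kappa$ and $\sigma$ are bounded independently of $d$. Appendix E shows that
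$$\mathrm{OPT}_p-\mathrm{OPT}_d\le\frac\kappa4\sum_{k>p}\lambda_k(\Psi)^2=O(p^{1-2\beta}). \tag{7}$$
Up to logarithms, the two errors balance at $p\asymp\min\{d,\Pi^{1/(2\beta)}\}$. An expected excess of $\varepsilon$ over the best Gaussian therefore costs
$$\Pi=\widetilde O\big(\varepsilon^{-1-1/(2\beta-1)}\big).$$
The corresponding budget of Bhatia et al., for Gaussian posteriors and $\beta>1$, is of order $d\,\varepsilon^{-3-1/(2\beta-1)}$.

## 5 An Exponential Barrier Below Twice the Rank

The next result covers all randomized adaptive algorithms, with unlimited computation between queries. A query may reveal the value of $\psi$ and every derivative that exists at the query point.

**Theorem 3.** *Let $\eta\in(0,1]$, $\kappa\ge C\eta^{-4}$, $p\ge C\eta^{-3}\log\kappa$ and $d=\lceil16p/\eta\rceil$. Consider any algorithm that makes at most $\Pi$ queries and returns $\hat q\in\mathcal Q_r$ with $r\le(2-\eta)p$. There is a posterior satisfying (A), with $\sigma=\kappa\sqrt d$ and $\mu=1$, for which $\mathrm{OPT}_p\le4p/\eta$ and*
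$$\mathbb P\big(\mathrm{KL}(\hat q\|\pi)\ge c\eta^3\kappa p\big)\ge1-(\Pi+4)e^{-\eta^2p/256}.$$

The proof is in Appendix F. To the algorithm, the posterior looks rotation invariant, and almost $2p$ directions must be contracted to avoid a large penalty. One hidden $p$-dimensional subspace would suffice, but it can be detected only inside a cone of exponentially small measure.

Fix $\eta$ and $\kappa$, and let $p$ grow. On these same posteriors, Theorem 1 reaches expected error $\mathrm{OPT}_p+1$ with a polynomial budget and rank $(2+\eta)p+O(\log p)$. Hence the constant $2$ in Theorem 1 cannot be lowered. The factor $\kappa$ in Theorem 2(a) is likewise optimal up to a constant.

## 6 Discussion

For log-concave posteriors, a modest increase in the size of the inferential model can reduce the cost of a given accuracy from exponential to polynomial. Uniformly over condition numbers, the transition occurs at twice the rank of the benchmark.

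We have proved sharpness of this threshold and of the approximation factor below it. We do not claim that the rate $p/\Pi$, or the powers of $\kappa$, $\eta$ and $\log\Pi$ in $E_2$, are optimal. Theorem 1 holds in expectation, and the diagonal part of the precision is known and isotropic, as in (1). Learning that diagonal and locating the threshold for each fixed $\kappa$ are left open here.

# Supplementary Materials

We use the Gaussian Poincaré inequality, Gaussian concentration and Gaussian integration by parts. We also use the following consequence of Jensen's inequality.

**Monotonicity.** For convex $V$, the expectation of $V$ under $\mathcal N(m,\Sigma)$ is nondecreasing in $\Sigma$ in the semidefinite order.

## A Proof of Lemma 1

(a) The map $x\mapsto m+(I-B)z$ is affine, and $\mathbb E|m'-B'z|^2=\|(m',B')\|^2$. So $G$ inherits convexity and smoothness from $V$. Integration by parts gives $\mathbb E[\nabla V(m+Sz)z^\top]=H_xS$, and the gradient formula follows.

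(b) The function $G$ has an affine lower bound, and $\phi(b)\to\infty$ as $b\to1$. The sublevel sets of (3) in $\{B\succeq0,\ \operatorname{rank}B\le p\}$ are therefore compact, and a minimizer exists.

Let $v$ be a unit eigenvector of $B^*$ with eigenvalue $b>0$. Small changes of $b$ preserve feasibility, so
$$(1-b)\,v^\top H_{x^*}v=\phi'(b)=(1-b)^{-1}-(1-b).$$
Hence $(1-b)^{-2}=1+v^\top H_{x^*}v\le\kappa$, which means $b\le\bar b$.

(c) Every nondegenerate Gaussian equals $q_x$ for some $B\prec I$. Replacing the negative eigenvalues of $B$ by zero decreases the covariance, so it does not increase $G$. It does not increase $\operatorname{tr}\phi(B)$ either, since $\phi\ge0=\phi(0)$. Thus $x^\dagger$ minimizes (3) on the open set $\{B\prec I\}$. ∎

## B Proof for the Hessian Estimator

**Lemma 2.** *Let $\tilde g_1,\tilde g_2,\dots$ be i.i.d. with $|\tilde g_i|\le R$, and put $\Gamma=\mathbb E\tilde g_1\tilde g_1^\top$. Let $Q_j$ be the projector onto the orthogonal complement of the first $j$ vectors. For positive integers $h,k$ with $k\ge\log h$,*
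$$\mathbb E\|Q_{kh}\Gamma Q_{kh}\|\le eR^2/h.$$

*Proof.* Put $M_j=\Gamma^{1/2}Q_j\Gamma^{1/2}/R^2$. These matrices are positive semidefinite and decreasing, and $\operatorname{tr}M_0\le1$. Since
$$Q_j-Q_{j+1}\succeq Q_j\tilde g_{j+1}\tilde g_{j+1}^\top Q_j/R^2,$$
we have $\mathbb E[M_j-M_{j+1}\mid Q_j]\succeq M_j^2$.

If $0\preceq M'\preceq M$ and $a\ge1$ is an integer, then $\operatorname{tr}M'^a\le\operatorname{tr}(M'M^{a-1})$. Indeed, in an eigenbasis of $M'$, Jensen's inequality gives $(M^{a-1})_{ii}\ge(M_{ii})^{a-1}\ge(M'_{ii})^{a-1}$. Therefore
$$\mathbb E\operatorname{tr}M_{j+1}^a\le\mathbb E\operatorname{tr}M_j^a-\mathbb E\operatorname{tr}M_j^{a+1}.$$
Sum over $h$ consecutive indices and use that $M_j$ decreases. This gives $h\,\mathbb E\operatorname{tr}M_{j+h}^{a+1}\le\mathbb E\operatorname{tr}M_j^a$.

By induction, $\mathbb E\operatorname{tr}M_{kh}^{k+1}\le h^{-k}$. Hence $\mathbb E\|M_{kh}\|\le h^{-k/(k+1)}\le e/h$. Finally, $\|Q_j\Gamma Q_j\|=R^2\|M_j\|$. ∎

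We also need Theorem I of Tropp (2016). If $Z=\sum_iZ_i$ is a sum of independent centered matrices of size at most $n\times n$, with $n\ge3$, then
$$\mathbb E\|Z\|^2\le C\log n\cdot\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}+C\log^2n\cdot\mathbb E\max_i\|Z_i\|^2. \tag{8}$$

**Proof of Proposition 1.** As functions of $z$, both $\nabla V(m+Sz)$ and $g$ have Jacobians of Frobenius norm at most $\sigma$. The Poincaré inequality gives the bound on $\hat v$. Since $g$ is odd, it also gives $\mathbb E|g|^2\le\sigma^2$. By concentration,
$$\mathbb P(|g|>\sigma(1+t))\le e^{-t^2/2}.$$
In particular, $\mathbb E|g|^4\le C\sigma^4$ and $\mathbb P(|g|>R)\le n^{-8}$.

Write $y=S^{-1}z$, $\nu=\|S^{-1}\|^2$ and $H=H_x$. Integration by parts gives $\mathbb Egy^\top=H$. Put $H'=\mathbb E\tilde gy^\top$ and $\Gamma=\mathbb E\tilde g\tilde g^\top$. By Cauchy–Schwarz,
$$\|H'-H\|^2\le\nu\,\mathbb E\big[|g|^2\mathbf 1\{|g|>R\}\big]\le C\nu\sigma^2n^{-4}. \tag{9}$$

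*Bias.* Since $H$ is symmetric, the sum in (5) telescopes to $\mathcal T(H)=P_{l_*}HP_{l_*}$. With $Q=I-P_{l_*}$,
$$\|\mathcal T(H)-H\|\le2\|QH\|\le2\|QH'\|+2\|H-H'\|.$$
Cauchy–Schwarz gives $\|QH'\|^2\le\nu\|Q\Gamma Q\|$. Also $\|\mathcal T(X)\|\le2(l_*+1)\|X\|$ for every $X$. Lemma 2, the inequality $2^{l_*}>n/(2k)$, and (9) now give
$$\mathbb E\|\mathcal T(H')-H\|^2\le C\nu R^2\log n/n. \tag{10}$$

*Fluctuation.* Condition on the first $n$ samples and fix a level $l$. Put
$$j=k2^l,\qquad D_l=P_l-P_{l-1},\qquad y'=(P_l+P_{l-1})y,\qquad X=D_l\tilde g\,y'^\top.$$
The matrix $X$ acts on a fixed space of dimension at most $j\le n$. The vector $y'$ is Gaussian on that space, with covariance at most $4\nu I$. Hence $\|\mathbb EX^\top X\|\le4\nu R^2$.

Chi-squared tail bounds give $\mathbb E[|y'|^2\mathbf 1\{|y'|^2>C\nu j\}]\le C\nu$. Splitting at this threshold,
$$\|\mathbb EXX^\top\|\le C\nu\big(j\|D_l\Gamma D_l\|+R^2\big).$$
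For the $n$ independent copies $X_i$ used in (5), the same tail bounds give
$$\mathbb E\max_i\|X_i-\mathbb EX\|^2\le C\nu R^2(j+\log n)\le C\nu R^2n.$$

Averaging over the first $n$ samples, we have $\mathbb E[j\|D_l\Gamma D_l\|]\le2ekR^2$. For $l\ge1$ this follows from Lemma 2 with $h=2^{l-1}$. For $l=0$ it follows from $\|\Gamma\|\le R^2$. Applying (8) with $Z_i=(X_i-\mathbb EX)/n$ and then averaging yields
$$\mathbb E\Big\|\sum_iZ_i\Big\|^2\le C\nu R^2\log^2n/n.$$
There are $O(\log n)$ levels. Minkowski's inequality therefore gives $\mathbb E\|\hat H-\mathcal T(H')\|^2\le C\nu R^2\log^4n/n$. Combine this with (10) and $R^2\le C\sigma^2\log n$. ∎

## C Proof for the Convergence on the Relaxation

**Lemma 3.** *Let $\Phi(B)<\infty$, and let $b_{\rm tail}$ be the sum of the tail eigenvalues of $B$. Then*
$$\|B-B^*\|_*\le4\sqrt p\,\|B-B^*\|_F+b_{\rm tail},\qquad F_\tau(x)-F_{3\tau}(x)\ge\tau b_{\rm tail}^2/p.$$

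*Proof.* The matrix $X=B-B^*$ has at most $p$ negative eigenvalues, so $\|X\|_*\le\operatorname{tr}X+2\sqrt p\|X\|_F$. The projector $P$ onto the head eigenvectors has rank at most $2p$. Since $B^*\succeq0$,
$$\operatorname{tr}X=\operatorname{tr}(PX)+\operatorname{tr}((I-P)X)\le\sqrt{2p}\,\|X\|_F+b_{\rm tail}.$$
This proves the first claim.

By (2), $w_i\phi(b_i/w_i)-\phi(b_i)\ge(1-w_i)b_i^2/w_i$ whenever $w_i>0$. Keeping only the tail and applying Cauchy–Schwarz gives $\Phi(B)-\operatorname{tr}\phi(B)\ge b_{\rm tail}^2/(2p)$. The second claim follows because $F_\tau-F_{3\tau}=2\tau(\Phi-\operatorname{tr}\phi)$. ∎

**Proof of Proposition 2.** Put
$$\Delta_t=\|x_t-x^*\|,\qquad e_t=\|\hat H_t-H_{x_t}\|,\qquad e_t'=|\hat v_t-\mathbb E_{q_{x_t}}\nabla V|.$$
All iterates satisfy $0\preceq B_t\preceq\bar bI$, so $\|S_t\|\le1$ and $\|S_t^{-1}\|^2\le\kappa$. Convexity and smoothness of $G$ give
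$$G(x_{t+1})\le G(x^*)+\langle\nabla G(x_t),x_{t+1}-x^*\rangle+\tfrac\kappa2\|x_{t+1}-x_t\|^2.$$
The function minimized in the update is $(\kappa+2\tau)$-strongly convex. Compare its values at $x_{t+1}$ and $x^*$, and add the last display:
$$F_\tau(x_{t+1})-\mathrm{OPT}_p\le\tfrac\kappa2\Delta_t^2-\big(\tfrac\kappa2+\tau\big)\Delta_{t+1}^2+e_t'\Delta_{t+1}+e_t\|B_{t+1}-B^*\|_*.$$
Apply Lemma 3 to $B_{t+1}$, together with
$$(4\sqrt p\,e_t+e_t')\Delta_{t+1}\le\frac\tau2\Delta_{t+1}^2+\frac{(4\sqrt p\,e_t+e_t')^2}{2\tau},\qquad e_tb_{\rm tail}\le\frac{\tau b_{\rm tail}^2}p+\frac{pe_t^2}{4\tau}.$$
We obtain
$$F_{3\tau}(x_{t+1})-\mathrm{OPT}_p\le\frac\kappa2\Delta_t^2-\frac{\kappa+\tau}2\Delta_{t+1}^2+\frac C\tau\big(pe_t^2+e_t'^2\big).$$
With weights $(1+\tau/\kappa)^t$, the distance terms telescope. Convexity of $F_{3\tau}$ and Proposition 1 then give
$$\mathbb EF_{3\tau}(\bar x)-\mathrm{OPT}_p\le\frac{\kappa\Delta_0^2}{2(1+\tau/\kappa)^{T-1}}+\frac{C\kappa p\sigma^2\log^5n}{\tau n}. \tag{11}$$

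It remains to bound $\Delta_0$. Since $\gamma\in\mathcal Q_p$, convexity of $G$ together with (2) and (3) gives
$$G(0)\ge\mathrm{OPT}_p\ge G(0)-\|\nabla G(0)\|\Delta_0+\tfrac12\Delta_0^2.$$
Thus $\Delta_0^2\le4\|\nabla G(0)\|^2\le8\mu^2\sigma^2$. Our choice of $T$ ensures $(1+\tau/\kappa)^{T-1}\ge(\mu\Pi)^2$, so the first term in (11) is at most $4\kappa\sigma^2/\Pi^2$. Substituting $n\ge\Pi/(8T)$ in the second term completes the proof. ∎

## D Proof for the Rounding Step

If the tail is empty, then $q_x$ has rank at most $2p$ and $\mathrm{KL}(q_x\|\pi)\le F_{3\tau}(x)$, so Proposition 3 holds. Assume from now on that the tail is nonempty. Unmarked sums in this appendix range over the tail.

Since $b_i\le\bar bw_i<w_i\le\frac12$, we have $c_i\le\frac34$ and $D<2W$. Since $(2+\eta)(1-30\tau)\ge2$,
$$2W\le(1-30\tau)r,\qquad\xi_0\ge29\tau r. \tag{12}$$
In particular, the rounding is well defined. Set
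$$f=\sum_iw_i\phi(b_i/w_i),\qquad a=\sum_i\phi(b_i)=\tfrac12\sum_i\ell(c_i),\qquad h=W\ell\Big(\frac D{2W}\Big).$$
By (2), $\sum_ic_i^2\le4a$. The next inequality is the source of the factor two.

**Lemma 4.** *We have $a\le f/2$ and $a+h\le f$.*

*Proof.* The first claim follows from (2) and $w_i\le\frac12$.

For the second, Jensen's inequality gives $h\le\sum_iw_i\ell(c_i/(2w_i))$. Fix $i$, and write $w=w_i$ and $y=b_i/w_i<1$. Then $c_i/(2w)=y-wy^2/2\ge3y/4$. Since $\ell'(t)\ge t$,
$$w\phi(y)-w\ell\big(y-\tfrac12wy^2\big)\ge\tfrac12wy^2+\tfrac38w^2y^3.$$
On the other hand, $wy\le w\le\frac12$ implies
$$\phi(wy)\le w^2y^2+\frac{w^3y^3}{3(1-wy)}\le\tfrac12wy^2+\tfrac13w^2y^3.$$
Hence $\phi(b_i)+w_i\ell(c_i/(2w_i))\le w_i\phi(b_i/w_i)$. Sum over $i$. ∎

**Lemma 5.** *Let $\zeta(\xi)=\xi+\sum_i\xi k_i/(1+\xi k_i)$. For $\xi$ drawn in the rounding step,*
$$\mathbb P(|\zeta-r|>\tau r)\le2e^{-r\tau^2/8},\qquad\mathbb E\zeta^4\le Cr^4.$$
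*On the event $|\zeta-r|\le\tau r$, we have $\xi_0\le\xi\le(1+9\tau)\xi_0$.*

*Proof.* The negative log-density of $\log\xi$ has derivative $(\zeta-r)/2$. The derivative $\dot\zeta$ of $\zeta$ with respect to $\log\xi$ satisfies $0\le\dot\zeta\le\zeta$.

For $\lambda<\frac12$, the function $M(\lambda)=\mathbb Ee^{\lambda\zeta}$ is finite, because $\zeta-\xi$ is bounded. Integration by parts in $\log\xi$, whose boundary terms vanish, gives
$$M'(\lambda)-rM(\lambda)=2\lambda\,\mathbb E[\dot\zeta e^{\lambda\zeta}].$$
So $M'/M\le r/(1-2\lambda)$ for $\lambda\ge0$, and the reverse inequality holds for $\lambda\le0$. Integrating from zero gives $M(\lambda)\le(1-2\lambda)^{-r/2}$ in both cases. This is the moment generating function of $\chi_r^2$. Chernoff's bound gives the tail estimate, and the choice $\lambda=1/(4r)$ gives the moment estimate.

The function $\zeta$ is strictly increasing, and $\zeta(\xi_0)=\xi_0+D=(1-\tau)r$. On the stated event, therefore, $\rho=\xi/\xi_0\ge1$. Passing from $\xi_0$ to $\xi$ multiplies the $i$th summand of $\zeta$ by
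$$\frac{\rho}{1+(\rho-1)c_i}\ge\frac{4\rho}{1+3\rho}.$$
It multiplies the first term by $\rho$, which is at least as large. Hence $4\rho/(1+3\rho)\le(1+\tau)/(1-\tau)$. This gives $\rho\le(1+\tau)/(1-7\tau)\le1+9\tau$, since $\tau\le1/100$. ∎

**Proof of Proposition 3.** The head has at most $2(p-W)$ elements. The output thus has rank at most
$$2(p-W)+r\le(2+\eta)p+C\eta^{-2}\log\Pi.$$

*Step 1: the joint law.* Let $\gamma_E$ be the standard Gaussian on $E$, and let $\gamma_K$ be the law of a matrix with $r$ independent $\mathcal N(0,K)$ columns. Consider
$$P(du,dY)\propto e^{-|Y^\top u|^2/2}\,\gamma_E(du)\,\gamma_K(dY).$$
Under $P$, the conditional law of $Y$ given $u$ is that of the third draw. The marginal of $u$ is proportional to $(1+u^\top Ku)^{-r/2}\gamma_E(du)$. Since $(1+t)^{-r/2}=\mathbb Ee^{-t\chi_r^2/2}$, this marginal is the mixture produced by the first two draws.

The pair $(u,Y)$ in the rounding step therefore has law $P$. In particular,
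$$u\mid Y\sim\mathcal N(0,(I+YY^\top)^{-1}),$$
which is the centered marginal of $\hat q$ on $E$.

*Step 2: conditioning on $\xi$.* Put
$$J(t)=\log(1+t)-\frac t{1+t}=\ell\Big(\frac t{1+t}\Big).$$
The chain rule, the Gaussian KL formula and convexity of KL give
$$\mathbb E\,\mathrm{KL}(P_{u|Y}\|\gamma_E)\le\mathrm{KL}(P\|\gamma_E\otimes\gamma_K)=\mathrm{KL}(P_u\|\gamma_E)+\tfrac r2\,\mathbb EJ(u^\top Ku)\le\mathbb E[A(\xi)+N(\xi)],$$
where
$$A(\xi)=\frac12\sum_iJ(\xi k_i),\qquad N(\xi)=\frac r2\,\mathbb E_zJ\Big(\sum_i\frac{k_iz_i^2}{1+\xi k_i}\Big).$$
Note that $A(\xi_0)=a$.

Let $q^\xi$ be $q_x$ with its covariance on $E$ replaced by $(I+\xi K)^{-1}$. Then $q^{\xi_0}=q_x$, because $(1+\xi_0k_i)^{-1}=1-c_i=(1-b_i)^2$. Put $U(\xi)=\mathbb E_{q^\xi}V-\mathbb E_{q_x}V$.

By Step 1, the mixture of $\hat q$ over $Y$ equals the mixture of $q^\xi$ over $\xi$. Consequently,
$$\mathbb E\,\mathrm{KL}(\hat q\|\pi)\le G(x)+\tfrac12|m|^2+\sum_{\rm head}\phi(b_i)+\mathbb E[U(\xi)+A(\xi)+N(\xi)]. \tag{13}$$

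*Step 3: the value $N(\xi_0)$.* The function $J$ is increasing. As a function of $t^2$ it is concave, with derivative $1/(2(1+t)^2)$. Since $J(0)=0$,
$$J(\rho t)\le\rho^2J(t)\qquad(\rho\ge1). \tag{14}$$
At $\xi_0$, the argument of $J$ in $N$ is $\sum_ic_iz_i^2/\xi_0$. Its second moment is $(D^2+2\sum_ic_i^2)/\xi_0^2$. Bound $J$ by its tangent line in the variable $t^2$ at $t=D/\xi_0$. With $\zeta_0=\xi_0+D=(1-\tau)r$, this gives
$$N(\xi_0)\le\frac r2\,\ell\Big(\frac D{\zeta_0}\Big)+\frac{r\sum_ic_i^2}{2\zeta_0^2}.$$
By (2) and (12), the first term is at most
$$\frac r2\Big(\frac{2W}{\zeta_0}\Big)^2\ell\Big(\frac D{2W}\Big)=\frac{2W}{(1-\tau)^2r}\,h\le(1-28\tau)h.$$
The second term is at most $2ra/\zeta_0^2\le\tau a$, since $r\ge3/\tau$. Thus
$$N(\xi_0)\le(1-28\tau)h+\tau a\le f. \tag{15}$$

*Step 4: the event $|\zeta-r|\le\tau r$.* Here $\xi\ge\xi_0$ by Lemma 5. Monotonicity gives $U(\xi)\le0$, and $N(\xi)\le N(\xi_0)$ because $J$ is increasing. By (14), $A(\xi)\le(1+9\tau)^2a\le(1+19\tau)a$. Lemma 4 and (15) yield
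$$U+A+N\le(1+20\tau)a+(1-28\tau)h\le(1-28\tau)f+48\tau a\le(1-4\tau)f.$$

*Step 5: the complementary event.* The covariance of $q^0$ exceeds that of $q_x$ by $\operatorname{diag}(c_i)$ on $E$. Along the linear path between these covariances, the derivative of $\mathbb EV$ is $\frac12\mathbb E\operatorname{tr}(\nabla^2V\operatorname{diag}(c_i))$. Hence, for every $\xi>0$,
$$U(\xi)\le U(0)\le\frac\sigma2\Big(\sum_ic_i^2\Big)^{1/2}\le\sigma\sqrt a\le\sigma^2+f.$$
Since $k_i\le4c_i/\xi_0$, (14) and (15) give $N(\xi)\le16N(\xi_0)\le16f$. By (12) and (14),
$$A(\xi)\le\big(1+(\xi/\xi_0)^2\big)a\le\big(1+\zeta^2/(\tau r)^2\big)f.$$
By Cauchy–Schwarz and Lemma 5, this event contributes at most
$$C\tau^{-2}e^{-r\tau^2/16}(\sigma^2+f)$$
to the expectation in (13). We have $r\ge C_0\tau^{-2}\log\Pi$ and $\Pi\ge1/\tau\ge100$. For $C_0$ large enough, the contribution is therefore at most $(\sigma^2+f)/\Pi\le\sigma^2/\Pi+\tau f$.

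Steps 4 and 5 bound the last term of (13) by $(1-3\tau)f+\sigma^2/\Pi$. Finally, $\Phi(B)\ge\sum_{\rm head}\phi(b_i)+f$ by (2), so
$$\sum_{\rm head}\phi(b_i)+(1-3\tau)f\le(1-3\tau)\Phi(B)+3\tau\operatorname{tr}\phi(B).$$
Substituting into (13) proves the proposition. ∎

## E Proofs for Fitting at Rank $p$

On $\{0\preceq B\preceq\bar bI\}$, the second derivative of $\operatorname{tr}\phi(B)$ in a symmetric direction $X$ is $\|X\|_F^2+\operatorname{tr}(S^{-1}XS^{-1}X)$. It lies between $2\|X\|_F^2$ and $(1+\kappa)\|X\|_F^2$. By Lemma 1, every $x$ in this set satisfies
$$\tfrac12\|x-x^\dagger\|^2\le\mathrm{KL}(q_x\|\pi)-\mathrm{OPT}_d\le\kappa\|x-x^\dagger\|^2. \tag{16}$$

**Proof of Theorem 2(a).** Put $\Delta=\mathrm{OPT}_p-\mathrm{OPT}_d+C\mathcal E$. Proposition 2 and (16) give $\mathbb E\|\bar x-x^\dagger\|^2\le2\Delta$ and $\|x^*-x^\dagger\|^2\le2\Delta$.

Let $\hat x$ be the truncation of $\bar x$. Truncation is a best rank-$p$ approximation, so $\|\hat x-\bar x\|\le\|x^*-\bar x\|$. Thus
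$$\|\hat x-x^\dagger\|\le\|x^*-x^\dagger\|+2\|\bar x-x^\dagger\|,$$
and $\mathbb E\|\hat x-x^\dagger\|^2\le18\Delta$. Apply the upper bound in (16). ∎

**Proof of (7).** At $x^\dagger$, stationarity reads $\operatorname{sym}((I+H_{x^\dagger}-S^{-2})S)=0$. Since $S\succ0$, this forces $S^{-2}=I+H_{x^\dagger}\preceq I+\Psi$. The $k$th eigenvalue of $B^\dagger$ is therefore at most
$$1-(1+\lambda_k(\Psi))^{-1/2}\le\lambda_k(\Psi)/2.$$
Apply (16) to the rank-$p$ truncation of $x^\dagger$. ∎

**Proof of Theorem 2(b).** The variable $|\nabla V(z)|^2=|Hz|^2$ has mean $\|H\|_F^2$ and variance at most $2\|H\|_F^4$. A median of means with $O(\log(2/\delta))$ evaluations therefore gives $\sigma\in[\|H\|_F,2\|H\|_F]$ with probability at least $1-\delta/2$. If $\sigma=0$, return $\gamma$.

Otherwise, split the remaining budget among $O(\log(2/\delta))$ independent copies of (5) at $x=0$. By Proposition 1 and Markov's inequality, each copy is within
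$$\epsilon=C\|H\|_F\sqrt{\log^5\Pi\,\log(2/\delta)/\Pi}$$
of $H$ in operator norm with probability at least $3/4$. With probability at least $1-\delta/2$, a strict majority of the copies are this close. Choose the copy $\hat H$ that is the center of the smallest ball containing a strict majority. Then $\|\hat H-H\|\le3\epsilon$.

The optimal mean is zero. For $q=\mathcal N(0,I-N)$ with $0\preceq N\prec I$,
$$\mathrm{KL}(q\|\pi)=\tfrac12\operatorname{tr}\ell(N)-\tfrac12\operatorname{tr}(HN)+\tfrac12\big(\operatorname{tr}H-\log\det(I+H)\big).$$
By von Neumann's trace inequality, a minimizer $N^*$ of rank at most $p$ has eigenvalues $\lambda_k/(1+\lambda_k)$ on the top $p$ eigenvectors of $H$. This gives the formula for $\mathrm{OPT}_p$.

Define $\hat N$ in the same way from the positive part of $\hat H$, and let $\hat q=\mathcal N(0,I-\hat N)$. Then $\hat N$ minimizes $\operatorname{tr}\ell(N)-\operatorname{tr}(\hat HN)$ over the same set. Writing $\hat k=\mathrm{KL}(\hat q\|\pi)$, we obtain
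$$\hat k-\mathrm{OPT}_p\le\tfrac12\operatorname{tr}\big((\hat H-H)(\hat N-N^*)\big)\le\tfrac32\epsilon\sqrt{2p}\,\|\hat N-N^*\|_F.$$
Since $\ell''\ge1$, we have $\mathrm{KL}(q\|\pi)\ge\frac14\|N-H(I+H)^{-1}\|_F^2$. Hence $\|\hat N-N^*\|_F\le2(\sqrt{\hat k}+\sqrt{\mathrm{OPT}_p})$. It follows that $\sqrt{\hat k}\le\sqrt{\mathrm{OPT}_p}+3\epsilon\sqrt{2p}$. ∎

## F Proof of the Lower Bound

**Proof of Theorem 3.** Put
$$\omega=p/\sqrt d,\qquad R=\sqrt d-(1-\eta/4)\omega,\qquad t_0=\sqrt{(1-\eta/8)p/d}.$$
We have $\eta/17\le p/d\le\eta/16$. In particular, $R>0$ and $\omega^2\ge\eta p/17$.

*Step 1: the family.* Let $K_0$ be the centered ball of radius $R$. For a $p$-dimensional subspace $U$ with projector $P_U$, let
$$K_U=\{\theta:\langle\theta,v\rangle\le R\text{ for all unit }v\text{ with }|P_Uv|\ge t_0\}\supseteq K_0.$$
Define
$$V_0=\tfrac{\kappa-1}2\operatorname{dist}(\cdot,K_0)^2,\qquad V_U=\tfrac{\kappa-1}2\operatorname{dist}(\cdot,K_U)^2.$$
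Both sets are closed, convex and symmetric. The potentials are therefore even, convex and $(\kappa-1)$-smooth, so they satisfy (A) with the stated parameters. Let $\pi_U=e^{-V_U}\gamma/Z_U$, where $Z_U\le1$ is the normalizing constant.

Suppose $\theta\ne0$ and $|P_U\theta|\ge t_0|\theta|$. Taking $v=\theta/|\theta|$ shows that $\operatorname{dist}(\theta,K_U)\ge|\theta|-R$, so $V_U(\theta)=V_0(\theta)$. Both potentials vanish near the origin. They thus agree in a neighborhood of every point outside the cone
$$\mathcal C_U=\{\theta\ne0:|P_U\theta|\le t_0|\theta|\}.$$

For uniformly random $U$, a fixed unit vector $v$ and $0<s<1$, Lemma 2.2 of Dasgupta and Gupta (2003) states that
$$\mathbb P(|P_Uv|^2\le sp/d)\le e^{p(1-s+\log s)/2}.$$
Taking $s=1-\eta/8$ gives
$$\mathbb P_U(\theta\in\mathcal C_U)\le\delta_0:=e^{-\eta^2p/256}\qquad\text{for every fixed }\theta. \tag{17}$$

*Step 2: a good fit of rank $p$.* Put $a=\eta\sqrt p/16$ and $b=\sqrt d-(\frac12-\frac\eta{16})\omega$. Then
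$$b\ge(1-\eta/32)\sqrt d,\qquad b\ge\sqrt{d-p}+\eta\omega/16,\qquad a\le t_0b.$$
Suppose $|P_U\theta|\le a$ and $|(I-P_U)\theta|\le b$. For a unit vector $v$ with $|P_Uv|=t\ge t_0$,
$$\langle\theta,v\rangle\le ta+(1-t^2/2)b.$$
The right side is nonincreasing for $t\ge t_0$. Hence
$$\langle\theta,v\rangle\le t_0a+b-\tfrac12t_0^2b\le\frac{\eta\omega}{16}+b-\Big(\frac12-\frac{5\eta}{64}\Big)\omega=\sqrt d-\omega+\frac{13\eta\omega}{64}\le R.$$
So $\theta\in K_U$. It follows that, for every $\theta$,
$$\operatorname{dist}(\theta,K_U)^2\le(|P_U\theta|-a)_+^2+(|(I-P_U)\theta|-b)_+^2.$$

Let $q_U\in\mathcal Q_p$ be centered, with standard deviation $\eta/32$ on $U$ and $1$ on $U^\perp$. For a standard Gaussian $z$ in $\mathbb R^j$ and $t\ge0$, concentration gives $\mathbb E(|z|-\sqrt j-t)_+^2\le2e^{-t^2/2}$. Therefore
$$\mathbb E_{q_U}V_U\le\kappa\big(e^{-p/2}+e^{-\eta^2\omega^2/512}\big)\le1,$$
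where we used $p\ge C\eta^{-3}\log\kappa$. Also $\mathrm{KL}(q_U\|\gamma)\le p\log(32/\eta)-p/4$. Thus
$$0\le\mathrm{KL}(q_U\|\pi_U)=\mathrm{KL}(q_U\|\gamma)+\mathbb E_{q_U}V_U+\log Z_U\le4p/\eta+\log Z_U.$$
Since $Z_U\le1$, this proves both
$$\mathrm{OPT}_p\le4p/\eta\qquad\text{and}\qquad\log Z_U\ge-4p/\eta. \tag{18}$$

*Step 3: every fit of rank $r$ is penalized by $V_0$.* Let $\theta\sim q\in\mathcal Q_r$, with any mean. Then $\mathbb E|\theta|^2\ge d-r$, and $\operatorname{Var}|\theta|\le1$ by the Poincaré inequality.

Since $\eta p\ge8$, the ratio $y=(r+1)/d$ is at most $(2-7\eta/8)p/d$. Using $\sqrt{1-y}\ge1-y/2-y^2/2$,
$$\mathbb E|\theta|\ge\sqrt{d-r-1}\ge\sqrt d-\Big(1-\frac{7\eta}{16}\Big)\omega-\frac{\eta\omega}8=R+\frac{\eta\omega}{16}.$$
Our assumption on $p$ makes $\eta^2\omega^2\ge\eta^3p/17$ at least $2048$. By Chebyshev's inequality, $|\theta|\ge R+\eta\omega/32$ with probability at least $\frac12$. Hence, for a universal $c_1>0$,
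$$q\big(V_0\ge c_1\eta^3\kappa p\big)\ge\tfrac12. \tag{19}$$

*Step 4: the algorithm does not find the cone.* Draw $U$ uniformly, independently of the algorithm's random seed. Run the algorithm on $V_0$. Its queries and its output $q_0$ are independent of $U$.

By (17), some query lies in $\mathcal C_U$ with probability at most $\Pi\delta_0$. By (17), Fubini's theorem and Markov's inequality, $q_0(\mathcal C_U)>\frac14$ with probability at most $4\delta_0$.

Outside these two events, the run on $V_U$ with the same seed receives the same answers and returns $q_0$. By (19), $V_U\ge c_1\eta^3\kappa p$ on a set of $q_0$-measure at least $\frac14$. Since $V_U\ge0$, (18) gives
$$\mathrm{KL}(q_0\|\pi_U)\ge\mathbb E_{q_0}V_U+\log Z_U\ge\frac{c_1}4\eta^3\kappa p-\frac{4p}\eta\ge\frac{c_1}8\eta^3\kappa p,$$
where the last step uses $\kappa\ge C\eta^{-4}$.

This holds with probability at least $1-(\Pi+4)\delta_0$ over $U$ and the seed. Hence there is a fixed $U$ for which it holds with at least that probability over the seed. ∎
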